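# A Short Convergence Proof for Kernelized Diffusion Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernelized diffusion maps [PVB23] estimate the inverse of a diffusion operator by normalizing an empirical covariance with a regularized empirical Dirichlet form. The main theorem of Pillaud-Vivien and Bach states that this estimator is consistent in operator norm, and that it converges at rate $n^{-1/4}$ on the leading eigenspace when the eigenfunctions are regular. We give a short proof that rests on the spectral theorem for compact operators and the bounded differences inequality. The same proof yields the rate $n^{-1/2}$ for a smaller regularizer. Finally we compute the exact constant in front of $n^{-1/4}$. The constant printed in [PVB23] fails in an explicit example, and we obtain the printed inequality in every case where it is true.

## 1. Introduction

Many spectral methods in a reproducing kernel Hilbert space (RKHS) compare two quadratic forms. One estimates both from data, regularizes the second, and normalizes the first by the inverse square root of the second. This square root is the hard part of the analysis: it blows up as the regularization vanishes, and its empirical and population versions do not commute.

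Kernelized diffusion maps, proposed by Pillaud-Vivien and Bach [PVB23] as an alternative to graph-based diffusion maps [CL06], are of this type. The two forms are the variance and the Dirichlet energy of a measure $\mu$, and the object to recover is the inverse of
$$\mathcal L=-\Delta+\nabla V\cdot\nabla .$$
Our purpose is to give a simple proof of their convergence theorem.

The original argument separates bias from variance, and so has to control a *difference* of inverse square roots. We work with a *ratio* of square roots, the population one over the regularized empirical one. With high probability this ratio is a contraction, and a contraction that is close to the identity in a weak sense is also close to it in the strong sense. A single weak estimate therefore gives both consistency and the rate.

One constant in the original statement has to be corrected. The source condition must enter through $\|D^{-1/2}\Pi\|^2$, where [PVB23] has $\|\Pi D^{-1/2}\Pi\|$ (the notation is introduced in Section 3). Section 5 gives a counterexample to the printed version, and Proposition 6 identifies the best constant for every measure and kernel.

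## 2. The diffusion operator

Let $d\mu=e^{-V}dx$ be a probability measure on $\mathbb R^d$, and let $x_1,\dots,x_n$ be i.i.d. samples from it. We view $\mathcal L$ as the self-adjoint operator on $L^2(\mu)$ associated with the form
$$\mathcal E(f,g)=\int\nabla f\cdot\nabla g\,d\mu,\qquad f,g\in H^1(\mu).$$

**Assumption 1 (Spectrum).** *The operator $\mathcal L$ has compact resolvent, and its kernel consists of the constants.*

This is the property that [PVB23] derives from a growth condition on $V$. Indeed, $\mathcal L$ is unitarily equivalent to $-\Delta+\frac14\|\nabla V\|^2-\frac12\Delta V$. For smooth $V$, the resolvent is compact as soon as this potential tends to $+\infty$ [RS78, Theorem XIII.67]. (The potential is misprinted with the opposite sign in [PVB23].)

Let $0<\nu_1\le\nu_2\le\cdots\to\infty$ be the nonzero eigenvalues of $\mathcal L$, so that $\mathcal P=1/\nu_1$ is the Poincaré constant. Let $H^1_0(\mu)$ be the space of mean-zero functions of $H^1(\mu)$, with inner product $\mathcal E$. We normalize the eigenfunctions $\psi_k$ to form an orthonormal basis of this space. Then
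$$\operatorname{Var}_\mu f=\sum_k\nu_k^{-1}\,\mathcal E(f,\psi_k)^2,\qquad f\in H^1(\mu).\tag{1}$$

## 3. The diffusion operator seen in the RKHS

Let $\mathcal H$ be an RKHS with kernel $K$, and write $K_x=K(x,\cdot)$. The next three hypotheses are those of [PVB23].

**Assumption 2 (Universality).** *The space $\mathcal H$ is a dense subspace of $H^1(\mu)$.*

**Assumption 3 (Smoothness).** *The kernel is of class $\mathcal C^2$ on $\mathbb R^d\times\mathbb R^d$.*

Every $f\in\mathcal H$ is then of class $\mathcal C^1$, and $\partial_jf(x)=\langle\partial_jK_x,f\rangle$ with $\partial_jK_x\in\mathcal H$ [Zho08].

**Assumption 4 (Boundedness).** *For all $x$, $\|K_x\|^2\le\mathcal K$ and $\sum_{j=1}^d\|\partial_jK_x\|^2\le\mathcal K_d$.*

For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm, and $\preceq$ is the order of quadratic forms.

### 3.1. The target operator

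For $X\sim\mu$, set
$$m=\mathbb E K_X,\qquad \Sigma=\mathbb E\,K_X\otimes K_X,\qquad C=\Sigma-m\otimes m,\qquad D=\mathbb E\sum_j\partial_jK_X\otimes\partial_jK_X .$$
The operators $C$ and $D$ are positive and trace class, with $\langle f,Cf\rangle=\operatorname{Var}_\mu f$ and $\langle f,Df\rangle=\mathcal E(f,f)$. Let $\mathcal H_0=(\ker D)^\perp$. The range of $D^{1/2}$ is dense in $\mathcal H_0$.

**Proposition 1 (Representation of $\mathcal L^{-1}$).** *Under Assumptions 1–4, there is an orthonormal basis $(u_k)$ of $\mathcal H_0$ such that the compact positive operator $T=\sum_k\nu_k^{-1}u_k\otimes u_k$, of norm $\mathcal P$, satisfies*
$$C=D^{1/2}\,T\,D^{1/2}.$$
*Moreover, $u_k=D^{1/2}\psi_k$ whenever $\psi_k\in\mathcal H$.*

*Proof.* For $f\in\mathcal H$, consider the map $f-\int f\,d\mu\mapsto D^{1/2}f$. It is an isometry from a dense subspace of $H^1_0(\mu)$ onto a dense subspace of $\mathcal H_0$, so it extends to a unitary map. Let $u_k$ be the image of $\psi_k$. Then $\langle D^{1/2}f,u_k\rangle=\mathcal E(f,\psi_k)$, and (1) reads $\langle f,Cf\rangle=\langle D^{1/2}f,TD^{1/2}f\rangle$. ∎

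Thus $T$ is the operator $D^{-1/2}CD^{-1/2}$ to be estimated. Rates are measured on its leading eigenspace. Fix $p\ge1$, and let $\Pi$ be the orthogonal projector onto the span of $u_1,\dots,u_p$.

**Assumption 5 (Source condition).** *The functions $\psi_1,\dots,\psi_p$ lie in $\mathcal H$.*

By Proposition 1, the finite-rank operator $F=D^{-1/2}\Pi$ is then well defined on $\mathcal H_0$. We put
$$\beta=\|F\|^2=\|D^{-1/2}\Pi\|^2 .$$

### 3.2. The estimator

Define $\widehat m,\widehat\Sigma,\widehat C,\widehat D$ by replacing $\mu$ with the empirical measure. For $\lambda>0$, write $D_\lambda=D+\lambda I$ and $\widehat D_\lambda=\widehat D+\lambda I$.

**Definition 1 (Estimator of [PVB23]).** $\widehat T_\lambda=\widehat D_\lambda^{-1/2}\,\widehat C\,\widehat D_\lambda^{-1/2}$.

On the support of $\mu$, a function of $\ker D$ is constant and has zero gradient. Hence $C$, $\widehat C$ and $\widehat D$ vanish on $\ker D$, and from now on all operators act on $\mathcal H_0$.

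**Remark 1 (Centering).** We remove the constants by centering the covariance, as in [PVBL+20]. This is what gives $T$ the spectrum of $\mathcal L^{-1}$. One may also read [PVB23] as using the compressions of $\Sigma$ and $\widehat\Sigma$ to $\mathcal H_0$. The target is the same if the functions of $\mathcal H_0$ have mean zero. In general, whenever that target is bounded, it differs from $T$ by an operator of rank at most one, so it is compact. Our proofs then apply with $\mathcal P$ standing for its norm, $\Pi$ for its leading projector, and Assumption 5 for $\operatorname{ran}\Pi\subset\operatorname{ran}D^{1/2}$.

### 3.3. What has to be proved?

*The original statement.* The theorem of [PVB23, Section 4.3] makes two claims. First, $\widehat T_{\lambda_n}\to T$ in operator norm whenever $\lambda_n\to0$ and $\lambda_n\sqrt n\to\infty$. Second, under Assumption 5, for $\lambda_n=\mathcal Kn^{-1/4}$ and $n\gtrsim\log(1/\delta)$, with probability at least $1-2\delta$,
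$$\|\Pi(\widehat T_{\lambda_n}-T)\Pi\|\le\frac{8+2\mathcal K\mathcal P\,\|\Pi D^{-1/2}\Pi\|}{n^{1/4}}+o(n^{-1/4}).\tag{2}$$

*Previous results.* Fukumizu, Bach and Gretton [FBG07] proved consistency for the analogous operator of kernel canonical correlation analysis when $\lambda_n\to0$ and $\lambda_nn^{1/3}\to\infty$. The top eigenvalue of $\widehat T_\lambda$ was studied in [PVBL+20].

The proof in [PVB23] cuts the variance into three terms. It bounds them with two applications of an operator Bernstein inequality and an operator comparison lemma, and then treats the bias by two further arguments. One of its steps would need repair. Its Appendix B.3.2 replaces $\widehat D_\lambda^{-1/2}-D_\lambda^{-1/2}$ by $\widehat D_\lambda^{1/2}(\widehat D_\lambda^{-1}-D_\lambda^{-1})D_\lambda^{1/2}$, and these differ already for scalars.

We know of no other proof of the theorem. The later works [CB24] and [KLH+24] analyze different estimators, and the second also questions the completeness of earlier analyses. The paper [AMHO26] addresses the choice of the kernel.

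*Borrowed ideas.* Using compactness of the target to turn strong convergence into norm convergence comes from [FBG07] and [PVB23], where it serves for the deterministic bias. Here we apply it directly to the random normalization. Comparing two operators in their two eigenbases is the classical route to Lipschitz estimates in Hilbert–Schmidt norm; see [Kit85] for such estimates. The probabilistic arguments are standard.

## 4. Analysis of the estimator

Assumptions 1–4 are in force throughout. The ratio announced in the introduction is
$$A=\widehat D_\lambda^{-1/2}D^{1/2}.$$
By Proposition 1,
$$\widehat T_\lambda-T=\underbrace{\widehat D_\lambda^{-1/2}(\widehat C-C)\widehat D_\lambda^{-1/2}}_{\text{sampling error}}+\underbrace{ATA^*-T}_{\text{normalization error}} .\tag{3}$$
We control both terms through the two numbers
$$\varepsilon=\|\widehat D-D\|_{\rm HS},\qquad\eta=\|\widehat C-C\| .$$
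The next three propositions and the theorem are proved in Appendix A.

### 4.1. Sampling error

**Proposition 2 (Concentration).** *Let $n\ge1$, $\delta\in(0,1)$ and $t=\big(1+\sqrt{2\log(3/\delta)}\big)/\sqrt n$. With probability at least $1-\delta$,*
$$\varepsilon\le\mathcal K_d\,t,\qquad\eta\le3\mathcal K\,t,\qquad\|\widehat m-m\|\le\sqrt{\mathcal K}\,t .$$

This is the only probabilistic estimate needed for the theorem, and it does not involve $\lambda$.

### 4.2. Normalization error

The key estimate says that $A$ is close to the identity when tested on the range of $D^{1/2}$.

**Proposition 3 (The weak estimate).** *For every $\lambda>0$,*
$$\|D^{1/2}(I-A)D^{1/2}\|\le\|A\|\,(\varepsilon+\lambda/2).$$
*If $\varepsilon\le\lambda$, then $\|A\|\le1$.*

For contractions, such weak information is enough.

**Proposition 4 (Conjugation by a contraction).** *Let $B_n$ and $B$ be bounded operators on $\mathcal H_0$.*

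*(i) If $\limsup\|B_n\|\le1$ and $\|D^{1/2}(I-B_n)D^{1/2}\|\to0$, then $B_n\to I$ strongly and $\|B_nTB_n^*-T\|\to0$.*

*(ii) If $\|B\|\le1$, then $\|\Pi(BTB^*-T)\Pi\|\le2\mathcal P\,\|\Pi(I-B)\Pi\|$.*

### 4.3. Consistency and rates

Inserting these estimates into (3) gives the main result.

**Theorem 1 (Consistency and convergence rates).** *Suppose Assumptions 1–4 hold.*

*(i) If $\lambda_n\to0$ and $\lambda_n\sqrt n\to\infty$, then $\|\widehat T_{\lambda_n}-T\|\to0$ in probability.*

*(ii) Suppose Assumption 5 also holds, and let $n,\delta,t$ be as in Proposition 2. With probability at least $1-\delta$, for all $\lambda\ge\mathcal K_dt$,*
$$\|\Pi(\widehat T_\lambda-T)\Pi\|\le\beta\,\big[\mathcal P\lambda+(2\mathcal P\mathcal K_d+3\mathcal K)\,t\big].\tag{4}$$
*In particular, for $\lambda_n=\mathcal Kn^{-1/4}$, fixed $\delta$ and every $n\geq1$, with probability at least $1-\delta$,*
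$$\|\Pi(\widehat T_{\lambda_n}-T)\Pi\|\le\frac{\mathcal K\mathcal P\,\|D^{-1/2}\Pi\|^2}{n^{1/4}}+O(n^{-1/2}).\tag{5}$$

Inequality (5) is (2) with the source constant corrected, without the additive 8 or the factor 2. Since (4) contains no negative power of $\lambda$, one may also take $\lambda=\mathcal K_dt$. The bound is then $3\beta(\mathcal P\mathcal K_d+\mathcal K)\,t$, of order $n^{-1/2}$.

Two complements complete the comparison with [PVB23]. Neither is used to prove Theorem 1. The first, proved in Appendix B, covers the strongest reading of the original consistency claim.

**Proposition 5 (Almost sure consistency).** *The convergence in Theorem 1(i) holds almost surely.*

The second, proved in Appendix C, determines the constant.

**Proposition 6 (Exact leading term).** *Under Assumptions 1–5, let $G=F^*F$ and $\lambda_n=\mathcal Kn^{-1/4}$. Almost surely, in operator norm,*
$$n^{1/4}\,\Pi(\widehat T_{\lambda_n}-T)\Pi\longrightarrow-\tfrac{\mathcal K}{2}(GT+TG).$$

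Hence a bound $c\,n^{-1/4}+o(n^{-1/4})$ holds at a fixed confidence level in $(0,1)$ if and only if
$$c\ge c_*:=\tfrac{\mathcal K}2\,\|GT+TG\| .$$
This proves (2) as printed whenever its numerator is at least $c_*$, and disproves it otherwise. For $p=1$ we have $c_*=\mathcal K\mathcal P\beta$, so the constant in (5) is attained.

## 5. An explicit example

We now show that the numerator of (2) can be smaller than $c_*$. Take $d=p=1$.

*The measure.* Let $V(x)=\frac12\cosh^2x-2\log\cosh x$, up to the normalizing constant. Then $V'=\cosh\sinh-2\tanh$ and $\frac14V'^2-\frac12V''\to+\infty$, so Assumption 1 holds. Differentiating gives $\mathcal L\tanh=\tanh$.

By Sturm's oscillation theorem [BS91, Chapter 2], the eigenvalues are simple and $\psi_k$ has exactly $k$ zeros. Hence $\mathcal P=1$ and
$$\psi_1=\tanh\Big/\Big(\int\cosh^{-4}d\mu\Big)^{1/2},$$
where the denominator is at most 1.

*The kernel.* Let $\mathcal G$ be the RKHS of $g_x(y)=e^{-(x-y)^2/2}$, let $\bar g=\mathbb E g_X$, and set
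$$K(x,y)=\tfrac1{20}\Big(15+\langle g_x-\bar g,\,g_y-\bar g\rangle_{\mathcal G}+\tanh x\,\tanh y\Big).$$
Assumptions 3 and 4 hold with $\mathcal K=\mathcal K_d=1$. The three summands generate, respectively, the constants, the functions $f-\int f\,d\mu$ with $f\in\mathcal G$, and the multiples of $\tanh$. Since the functions of $\mathcal G$ vanish at infinity, the sum of these three spaces is direct. The RKHS of the sum of the kernels is then their orthogonal sum [Aro50].

It follows that Assumption 5 holds, that $\|\tanh\|_{\mathcal H}^2=20$, and that $\mathcal H_0$ is the space of mean-zero functions of $\mathcal H$. In particular, both readings in Remark 1 have the same target.

For Assumption 2, note that $\mathcal H\supset\mathcal G$ contains every real function with Fourier transform in $\mathcal C_c^\infty$. These approximate any function of $\mathcal C_c^\infty$ uniformly, together with its derivative, and $\mathcal C_c^\infty$ is dense in $H^1(\mu)$.

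*The two constants.* Here $c_*=\beta=\|\psi_1\|_{\mathcal H}^2\ge20$. Since $\|\Pi D^{-1/2}\Pi\|\le\sqrt\beta$, the numerator of (2) is at most $8+2\sqrt\beta$. This is less than $\beta$ as soon as $\beta>16$. By Proposition 6, the probability that (2) holds tends to zero.

## 6. Conclusion and further remarks

*Other sampling schemes.* After Proposition 2, the proof of Theorem 1 is deterministic. Consistency in probability and the orders of convergence therefore carry over to dependent samples whenever $\varepsilon$ and $\eta$ are $O_{\mathbb P}(n^{-1/2})$.

*Scope of the rate.* Like (2), the bound (4) concerns the error compressed to the range of $\Pi$. A rate for the estimated eigenvectors would also require control of the remaining blocks, which we have not addressed.

# Appendix

## A. Proof of the main theorem

### A.1. Concentration: Proposition 2

We use the bounded differences inequality [McD89]. If $Z$ is a function of $n$ independent variables that changes by at most $a$ when one variable changes, then $\mathbb P(Z>\mathbb EZ+s)\le e^{-2s^2/(na^2)}$ for $s>0$.

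Let $\xi_i$ be i.i.d. vectors of norm at most $\kappa$ in a separable Hilbert space, and let $Z=\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\|$. Then $\mathbb EZ^2\le\kappa^2/n$, and we may take $a=2\kappa/n$. Hence $Z\le\kappa t$ with probability at least $1-\delta/3$.

Apply this to $\widehat D$ and $\widehat\Sigma$ in Hilbert–Schmidt norm, and to $\widehat m$ in $\mathcal H$, with $\kappa=\mathcal K_d$, $\mathcal K$ and $\sqrt{\mathcal K}$ respectively. Conclude with $\eta\le\|\widehat\Sigma-\Sigma\|+2\sqrt{\mathcal K}\,\|\widehat m-m\|$. ∎

### A.2. The weak estimate: Proposition 3

Put $S=D^{1/2}$, $Q=D_\lambda^{1/2}$ and $R=\widehat D_\lambda^{1/2}$. Since $A=R^{-1}S$,
$$S(I-A)S=A^*(R-S)S=A^*\big[(R-Q)S+(Q-S)S\big].\tag{6}$$
As $\widehat D$ and $D$ are compact, there are orthonormal bases $(e_i)$ and $(\phi_j)$ of $\mathcal H_0$ with $Re_i=r_ie_i$, $Q\phi_j=q_j\phi_j$ and $S\phi_j=s_j\phi_j$. Because $s_j\le r_i+q_j$,
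$$|\langle e_i,(R-Q)S\phi_j\rangle|=|r_i-q_j|\,s_j\,|\langle e_i,\phi_j\rangle|\le|r_i^2-q_j^2|\,|\langle e_i,\phi_j\rangle|=|\langle e_i,(\widehat D-D)\phi_j\rangle| .$$
Summing the squares gives $\|(R-Q)S\|\le\|(R-Q)S\|_{\rm HS}\le\varepsilon$. Next, $0\le(q_j-s_j)s_j\le(q_j^2-s_j^2)/2=\lambda/2$, so $\|(Q-S)S\|\le\lambda/2$. With (6), this proves the estimate.

If $\varepsilon\le\lambda$, then $D\preceq R^2$, so $AA^*=R^{-1}DR^{-1}\preceq I$. ∎

### A.3. Conjugation by a contraction: Proposition 4

(i) By hypothesis, $\langle u,B_nu\rangle\to\|u\|^2$ for $u$ in the range of $D^{1/2}$. By density and boundedness, this holds for all $u\in\mathcal H_0$. Since $\limsup\|B_n\|\le1$,
$$\|B_nu-u\|^2=\|B_nu\|^2-2\langle u,B_nu\rangle+\|u\|^2\longrightarrow0 .$$
Strong convergence of a bounded sequence is uniform on compact sets, and $T$ is compact, so $\|(B_n-I)T\|\to0$. It remains to write $B_nTB_n^*-T=(B_n-I)TB_n^*+T(B_n-I)^*$.

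(ii) Put $E=I-B$ and $\rho=\|\Pi E\Pi\|$. Let $M$ commute with $\Pi$ and satisfy $0\preceq M\preceq\mathcal PI$. Then
$$\Pi(BMB^*-M)\Pi=\Pi EME^*\Pi-(\Pi E\Pi)M-M(\Pi E\Pi)^*\succeq-2\mathcal P\rho\,I.\tag{7}$$
Taking $M=T$ gives $\Pi(BTB^*-T)\Pi\succeq-2\mathcal P\rho\,I$. For $M=\mathcal PI-T$, the inequality $BB^*\preceq I$ gives $BMB^*-M\preceq T-BTB^*$. So (7) also yields $\Pi(BTB^*-T)\Pi\preceq2\mathcal P\rho\,I$. ∎

### A.4. Proof of Theorem 1

(i) By Proposition 2, $(\varepsilon+\eta)/\lambda_n\to0$ in probability. Every subsequence therefore has a further subsequence along which this holds almost surely. Along the latter, the first term of (3) has norm at most $\eta/\lambda_n\to0$, and the second tends to zero by Propositions 3 and 4(i). This proves convergence in probability.

(ii) On the event of Proposition 2 we have $\varepsilon\le\lambda$, so $\|A\|\le1$. From $\Pi=D^{1/2}F$ we get $\widehat D_\lambda^{-1/2}\Pi=AF$. Hence (3) and Propositions 4(ii) and 3 give
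$$\|\Pi(\widehat T_\lambda-T)\Pi\|\le\eta\,\|AF\|^2+2\mathcal P\,\|F^*D^{1/2}(I-A)D^{1/2}F\|\le\beta\,(\eta+2\mathcal P\varepsilon+\mathcal P\lambda).$$
This implies (4). For $\lambda_n=\mathcal Kn^{-1/4}$, the condition $\lambda_n\ge\mathcal K_dt$ fails for only finitely many $n$. These are absorbed in the remainder of (5), since $\|\widehat T_\lambda\|\le\mathcal K/\lambda$ always holds. ∎

## B. Almost sure consistency: Proposition 5

**Lemma 1.** *Let $\xi_i$ be i.i.d. positive operators on $\mathcal H_0$ with $\operatorname{Tr}\xi_i\le\kappa$ and $\mathbb E\xi_1\preceq cD$. If $\lambda_n\sqrt n\to\infty$, then almost surely*
$$\theta_n:=\Big\|D_{\lambda_n}^{-1/2}\Big(\frac1n\sum_{i\le n}\xi_i-\mathbb E\xi_1\Big)D_{\lambda_n}^{-1/2}\Big\|\longrightarrow0 .$$

*Proof.* For $N=2^k$, let $\ell$ be the minimum of $\lambda_n$ over the block $N/2<n\le N$, and let $b=\kappa/\ell=o(\sqrt N)$. Set
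$$X_i=D_\ell^{-1/2}\xi_iD_\ell^{-1/2},\qquad Y_i=X_i-\mathbb EX_i,\qquad W_n=\sum_{i<j\le n}\operatorname{Tr}(Y_iY_j).$$
Then $\operatorname{Tr}X_i\le b$ and $\mathbb EX_i\preceq cI$. For $n$ in the block we have $\lambda_n\ge\ell$, so
$$\theta_n^2\le\Big\|\frac1n\sum_{i\le n}Y_i\Big\|_{\rm HS}^2\le\frac{4b^2}n+\frac{2W_n}{n^2}.$$
The variable $\operatorname{Tr}(Y_1Y_2)$ is obtained from $\operatorname{Tr}(X_1X_2)\in[0,b^2]$ by centering in each argument, which does not increase the second moment. Thus
$$\mathbb E\big[(\operatorname{Tr}Y_1Y_2)^2\big]\le b^2\operatorname{Tr}\big[(\mathbb EX_1)^2\big]\le cb^3 .$$
The summands of $W_n$ are orthogonal in $L^2$, and $(W_n)_{n\le N}$ is a martingale. For each $s>0$, the Kolmogorov–Doob maximal inequality gives
$$\mathbb P\Big(\max_{n\le N}|W_n|>sN^2\Big)\le\frac{\mathbb EW_N^2}{s^2N^4}\le\frac{cb^3}{s^2N^2}=o(2^{-k/2}).$$
This is summable in $k$, and the Borel–Cantelli lemma concludes. ∎

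*Proof of Proposition 5.* All limits below are almost sure. Proposition 2 with $\delta=n^{-2}$ and the Borel–Cantelli lemma give $\varepsilon\to0$ and $\|\widehat m-m\|^2/\lambda_n\to0$.

Apply Lemma 1 to the summands of $\widehat D$. It gives $\widehat D_{\lambda_n}\succeq(1-o(1))D_{\lambda_n}$, hence
$$\|A\|\le\|\widehat D_{\lambda_n}^{-1/2}D_{\lambda_n}^{1/2}\|\le1+o(1).\tag{8}$$
By Propositions 3 and 4(i), the second term of (3) tends to zero.

Now apply Lemma 1 to $\xi_i=(K_{x_i}-m)\otimes(K_{x_i}-m)$, whose mean is $C\preceq\mathcal PD$. Since $\widehat C=\frac1n\sum_i\xi_i-(\widehat m-m)\otimes(\widehat m-m)$, we get $\|D_{\lambda_n}^{-1/2}(\widehat C-C)D_{\lambda_n}^{-1/2}\|\to0$. By (8), the first term of (3) tends to zero as well. ∎

## C. The exact leading term: Proposition 6

Keep the notation of Section A.2, with $\lambda=\mathcal Kn^{-1/4}$ and $E=I-A$. By Proposition 2 with $\delta=n^{-2}$ and the Borel–Cantelli lemma, almost surely $\varepsilon+\eta=o(\lambda)$. Propositions 3 and 4(i) then give $A\to I$ strongly. Since $F$ has finite rank, $AF\to F$ in norm. The first term of (3), compressed by $\Pi$, has norm at most $\eta\|AF\|^2=o(\lambda)$.

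Since $S$ is injective on $\mathcal H_0$, we have $\lambda^{-1}(Q-S)S=S(Q+S)^{-1}\to\frac12I$ strongly. We also have $\|(R-Q)S\|\le\varepsilon=o(\lambda)$. So (6) gives
$$\lambda^{-1}\Pi E\Pi=\lambda^{-1}(AF)^*(R-S)SF\longrightarrow\tfrac12G .$$
Moreover, $I-AA^*=R^{-1}(R^2-D)R^{-1}$ and $R^{-1}\Pi=AF$, so
$$\lambda^{-1}\Pi(I-AA^*)\Pi=(AF)^*\big(I+\lambda^{-1}(\widehat D-D)\big)AF\longrightarrow G .$$
As $EE^*=E+E^*-(I-AA^*)$, these two limits show that $\Pi EE^*\Pi=o(\lambda)$, and hence $\Pi ETE^*\Pi=o(\lambda)$. The identity in (7), with $B=A$ and $M=T$, now yields
$$\lambda^{-1}\Pi(ATA^*-T)\Pi\longrightarrow-\tfrac12(GT+TG).$$
Multiplying by $\mathcal K=\lambda n^{1/4}$ completes the proof. ∎
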